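# When Is One Proximal Point Pass Exact on a Random Polyhedron? A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao and Zhang proposed to trace the efficiency–robustness frontier of a robust linear program with a single pass of the proximal point method. We ask what this pass does on their random polyhedra, which have $n$ variables and $m$ packing constraints with i.i.d. coefficients of mean $\mu$ and variance $\sigma^2$. Under ball uncertainty, the answer is a sharp threshold. Below it, with high probability, every iterate is *exactly* a robust solution. Above it, for all $m=o(n)$, some iterate is dominated. For uniformly distributed rewards and fine steps, the threshold is $m=(2\sigma/\mu)\sqrt{n/\log n}$. For arbitrary rewards in a fixed positive range and $N$ equal steps, we show that $n\ge Cm^2\min(m,N^2)\log n$ suffices for exactness, and that this order cannot be improved. Finally, the relative error of the pass tends to zero whenever $\log m=o(n)$. The results cover all radii above any fixed fraction of the largest useful radius.

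## 1 Introduction

A user of robust optimization rarely knows the right radius for the uncertainty set, and therefore wants a menu of solutions. Hao and Zhang (2024) generate one by starting at the most robust solution and running the proximal point method on the nominal problem.

They support this procedure with an exactness theorem for the simplex and a probabilistic bound for random packing polyhedra. The latter, their Corollary 1, builds on El Housni and Goyal (2017). It places the frontier of the polyhedron between the passes on two auxiliary simplices, whose sizes differ by a constant factor. It does not describe the pass that a user would actually run, which is the one on the polyhedron itself.

Later work gives deterministic error bounds and proves exactness under a monotonicity condition on the domain (Hao and Zhang, 2025). González-Sanz, Nutz and Riveros Valdevenito (2024) study a closely related condition. To our knowledge, nobody has asked how likely the pass is to be exact on a random instance.

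We answer this question for Euclidean ball uncertainty. Theorem 1 locates a sharp threshold for exactness, including its constant. Theorem 2 gives the order of the threshold for worst-case rewards and a growing menu. Theorem 3 replaces the constant factor by a vanishing error, for any subexponential number of constraints.

## 2 Problem Setting and Main Idea

### 2.1 Notations

We write $e$ for a vector of ones and $\Pi_{\mathcal X}$ for Euclidean projection. Positive parts, scalar functions and inequalities act entrywise. On $\mathbb R^n$, let $\langle x,y\rangle_n=\langle x,y\rangle/n$ and $\|x\|_n^2=\langle x,x\rangle_n$. The rows of a matrix $A$ are $A_i$, and its columns are $A^j$. We set
$$\varepsilon=\sqrt{\log(mn)/n}.$$
"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We always take $n$ sufficiently large.

### 2.2 Problem Setting

Let $A\in[0,1]^{m\times n}$ have i.i.d. entries from a fixed law with mean $\mu$, variance $\sigma^2$ and density bounded by $K$. Put $B=A-\mu ee^\top$. The domain is
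$$\mathcal X=\{x\ge0:\ \langle A_i,x\rangle_n\le1\text{ for all }i\}.$$
The right-hand side only fixes the scale. The nominal cost is $-c$, where the reward vector $c\in[0,1]^n$ is deterministic. The robust solutions for the ball of radius $\alpha$ are the maximizers of
$$\langle c,x\rangle-\alpha\|x\|_2\quad\text{over }\mathcal X.$$
The most robust solution is $0$, which is optimal once $\alpha\ge\|c\|_2$. By the optimality conditions, the nonzero robust solutions with $\alpha>0$ are the points
$$u(t)=\Pi_{\mathcal X}(tc),\qquad t>0,$$
and $u(t)$ corresponds to the radius $\|u(t)\|_2/t$.

Fix a horizon $T\ge1$. A *schedule* is a sequence $0=t_0<t_1<\dots<t_N\le T$, with steps $\tau_k=t_k-t_{k-1}$. Algorithm 1 of Hao and Zhang (2024) is the *pass*
$$x_0=0,\qquad x_k=\Pi_{\mathcal X}(x_{k-1}+\tau_kc).$$
The pass is *exact* if $x_k=u(t_k)$ for all $k$. A point $x$ is *dominated* if some $z\in\mathcal X$ has $\langle c,z\rangle\ge\langle c,x\rangle$ and $\|z\|_2<\|x\|_2$. A dominated point is not a robust solution for any positive radius.

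A large fixed horizon reaches all but the smallest radii. Indeed, (1) below shows that $v=u(T)/T\in[0,1]^n$, and $\langle A_1,v\rangle_n\le1/T$. Splitting the coordinates according to whether $A_{1j}\le T^{-1/2}$ gives $\|v\|_2^2\le(K+2)nT^{-1/2}$ w.h.p. So if $\|c\|_2\asymp\sqrt n$, the radii covered extend from $\|c\|_2$ down to any prescribed fraction of it.

Constants $C$ may depend on $T$ and on the law of the entries.

### 2.3 Main Idea

A proximal step can only add to the multiplier accumulated by a constraint. Exactness therefore requires the multipliers of $u(t)$ to increase with $t$.

The rows are exchangeable, so each multiplier receives an increasing share of order $1/m$. It also carries noise, which is of order $\sqrt{\log m/n}$ for the most extreme row. The two effects balance at $m\asymp\sqrt{n/\log n}$.

The signs of the multipliers of a single random quadratic program have been studied for support vector machines, where the Gaussian threshold is $n\sim2m\log m$ (Ardeshir, Sanford and Hsu, 2021). Here we must compare multipliers along a path, and the threshold is quadratic in $m$.

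## 3 Technical Preliminaries

### 3.1 Exactness and Monotone Multipliers

The optimality conditions for $u(t)$ give a vector $\Lambda(t)\ge0$, supported on the tight rows, such that
$$u(t)=(tc-A^\top\Lambda(t))_+,\qquad \|\Lambda(t)\|_1=\langle tc-u(t),u(t)\rangle_n\le T^2/4. \tag{1}$$
In particular, $u(t)\le te$. If some row is tight, then $t\ge1$ and $\|u(t)\|_n\ge1$.

**Proposition 1 (Monotone Multipliers).**

*(a) If $\Lambda(t_k)$ and $A^\top\Lambda(t_k)/t_k$ are nondecreasing in $k\ge1$, the pass is exact. This holds in particular if $\Lambda(t_k)/t_k$ is nondecreasing.*

*(b) Let $n>T^2m$. Almost surely, $\Lambda(t)$ is unique for all $t\le T$, and $\Lambda(t_k)$ is nondecreasing along every pass that has no dominated iterate.*

Part (a) is a form of the monotonicity principle in Hao and Zhang (2025). The same principle relates forward stagewise regression to the lasso (Efron et al., 2004). The proofs for this section are in Appendix A.

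### 3.2 Probabilistic Tools

We use the symmetrization, contraction, finite maximal, Hoeffding and bounded differences inequalities (Boucheron, Lugosi and Massart, 2013). We also use two published facts.

* **F1** (Vershynin, 2018, Theorems 4.4.5 and 4.6.1). Let $B_S$ consist of the columns of $B$ in a fixed set $S$. Then $\|B_S\|\le C(\sqrt m+\sqrt{|S|}+z)$ with probability at least $1-2\exp(-z^2)$. If $m=o(|S|)$, then $\|B_SB_S^\top/|S|-\sigma^2I\|\to0$ in probability.
* **F2** (Rudelson and Vershynin, 2015, Theorem 1.2). For fixed $w\ne0$, the density of $\langle A^j,w\rangle$ is at most $\sqrt2K/\|w\|_2$.

Define the deterministic functions $\Psi_i(t,\Lambda)=\mathbb E\langle A_i,(tc-A^\top\Lambda)_+\rangle_n$. Here and below, expectations and probabilities involving $\Lambda$ are computed with $\Lambda$ held fixed.

**Lemma 1 (Uniform Concentration).** *There is an absolute constant $C_0$ with the following property. Fix $L>0$. With probability at least $1-n^{-3}$, for all $i$, $t\le T$ and $\|\Lambda\|_1\le L$,*
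$$|\langle B_i,c\rangle_n|\le C_0\varepsilon,\qquad \big|\langle A_i,(tc-A^\top\Lambda)_+\rangle_n-\Psi_i(t,\Lambda)-t\langle B_i,c\rangle_n\big|\le C_0L\varepsilon .$$

For a probability measure $\rho$ on $[0,1]$, let $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ refer to $L^2(\rho)$. For a continuous function $f$, put
$$W_i(f)=\frac{\langle B_i,f(c)\rangle_n}{\sigma\sqrt{2\log m/n}} .$$

**Lemma 2 (Extreme Rows).** *Suppose that $m\to\infty$, $m\le n$, and the empirical distribution of $c$ converges to $\rho$. Let $f,g$ be continuous, with $\|f\|_\rho>0$. The following hold in probability.*

1. *The set $\{(W_i(f),W_i(g))\}_{i\le m}$ converges in Hausdorff distance to $\{(\langle\xi,f\rangle_\rho,\langle\xi,g\rangle_\rho):\|\xi\|_\rho\le1\}$.*
2. *For $0<z<1$, the number of rows with $W_i(f)>z\|f\|_\rho$ is $m^{1-z^2+o(1)}$.*
3. *The average $m^{-1}\sum_i|W_i(f)|$ tends to zero.*

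## 4 Theory: The Proximal Point Pass on a Random Polyhedron

### 4.1 Exact Result: A Sharp Threshold

Suppose that the empirical distribution of $c$ converges to an atomless law $\rho$. In the limit, the ray $tc$ meets the boundary of $\mathcal X$ at time $t_\circ=1/(\mu\int v\,d\rho)$. For $t>t_\circ$, define $s(t)>0$, $q(t)>0$ and $f_t$ by
$$\mu\int(tv-s(t))_+\,d\rho(v)=1,\qquad q(t)=\rho\{v:tv>s(t)\},\qquad f_t(v)=\frac{(tv-s(t))_+}{q(t)} .$$
For $t_\circ<t<t'$, let
$$\Gamma(t,t')=\inf\Big\{\|\xi\|_\rho:\ s(t)+\langle\xi,f_t\rangle_\rho>\big(s(t')+\langle\xi,f_{t'}\rangle_\rho\big)_+\Big\}.$$
The ratio $s(t)/t$ is strictly increasing. Since $\rho$ is atomless, $f_t$ and $f_{t'}$ are linearly independent. Hence $0<\Gamma(t,t')<\infty$. Computing it is a two-dimensional problem, because $\xi$ can be taken in the span of $f_t$ and $f_{t'}$.

**Theorem 1 (Sharp Threshold for Exactness).** *Let $c$ be as above and let $m=o(n)$. Fix a schedule that avoids $t_\circ$ and has at least two times after it. Put*
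$$\Gamma=\min_{k:\ t_{k-1}>t_\circ}\Gamma(t_{k-1},t_k),\qquad \gamma_n=\frac{\mu}{\sigma}\,m\sqrt{\frac{\log n}{n}} .$$
*If $\limsup\gamma_n<\Gamma$, the pass is exact w.h.p. If $\liminf\gamma_n>\Gamma$, some iterate is dominated w.h.p.*

### 4.2 Implication of Theorem 1

The law of the coefficients enters only through $\sigma/\mu$, and more dispersed coefficients allow more constraints. For uniform rewards, the constant is explicit.

**Corollary 1 (Uniform Rewards).** *Let $\rho$ be uniform on $[0,1]$. Fix $T>2/\mu$ and $\delta>0$, and consider schedules as in Theorem 1 with $t_N=T$.*

*(a) If $m\le(2-\delta)\frac\sigma\mu\sqrt{n/\log n}$, then every fixed schedule gives an exact pass w.h.p.*

*(b) If $m\ge(2+\delta)\frac\sigma\mu\sqrt{n/\log n}$ and $m=o(n)$, then every sufficiently fine fixed schedule gives a dominated iterate w.h.p.*

The proof is in Appendix B.

### 4.3 Proof of Theorem 1

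We combine Proposition 1 with two estimates on the multipliers, both proved in Appendix B.

**Proposition 2 (The Multipliers Are Balanced).** *Let $m\le n$ and $c\in[0,1]^n$. With probability at least $1-n^{-3}$, for every $t\le T$ the vector $\Lambda=\Lambda(t)$ satisfies*
$$\max_i\Lambda_i-\min_i\Lambda_i\le C\varepsilon,\qquad \|\Lambda\|_\infty+\|\Lambda\|_2^2\le C(\varepsilon+1/m).$$
*If $\Lambda\ne0$, it also satisfies*
$$\mu\langle e,(tc-\mu\|\Lambda\|_1e)_+\rangle_n=1+O\big(\sqrt{\varepsilon+1/m}\big). \tag{2}$$

**Proposition 3 (Expansion of the Multipliers).** *In the setting of Theorem 1, suppose that $\liminf\gamma_n>0$, and fix $t\in(t_\circ,T]$. Let $\beta=\sigma^{-1}\sqrt{2\log m/n}$. Then w.h.p. $\mu\|\Lambda(t)\|_1=s(t)+o(1)$, and there is a random number $h(t)$ such that, uniformly in $i$,*
$$\Lambda_i(t)/\beta=\big(h(t)+W_i(f_t)+o(1)\big)_+ . \tag{3}$$

**Proof of Theorem 1.** By passing to subsequences, assume that $\gamma_n\to\gamma\in[0,\infty]$. If $\gamma=0$, the pass is exact by Theorem 2(b) below, whose proof uses only Propositions 1 and 2.

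Suppose that $\gamma>0$. Then $\mu m\beta=\gamma_n\sqrt{2\log m/\log n}\to\gamma$. At times $t<t_\circ$, Lemma 1 shows that no row is tight, so $\Lambda(t)=0$. It therefore suffices to examine consecutive times $t<t'$ after $t_\circ$. Averaging (3) over $i$ and using Lemma 2(3) gives
$$h(t)_+=s(t)/\gamma+o(1). \tag{4}$$

*Case $\Gamma<\gamma<\infty$.* By (3) and (4),
$$\gamma\Lambda_i(t)/\beta=\big(s(t)+\gamma W_i(f_t)+o(1)\big)_+, \tag{5}$$
and likewise at $t'$. Take a pair $t,t'$ attaining $\Gamma$. Choose $\xi$ with $\|\xi\|_\rho<\gamma$ that satisfies the strict inequality defining $\Gamma(t,t')$. By Lemma 2(1), some row has
$$\gamma\,(W_i(f_t),W_i(f_{t'}))=(\langle\xi,f_t\rangle_\rho,\langle\xi,f_{t'}\rangle_\rho)+o(1).$$
For this row, $\Lambda_i(t)>\Lambda_i(t')$. Proposition 1(b) gives a dominated iterate.

*Case $0<\gamma<\Gamma$.* Formula (5) still holds. Since $f_t$ and $f_{t'}$ are linearly independent, its two error terms can be absorbed into the $\xi$ given by Lemma 2(1). Thus for every row there is a $\xi_i$ with $\|\xi_i\|_\rho\le\gamma+o(1)<\Gamma$ such that
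$$\gamma\Lambda_i(t)/\beta=(s(t)+\langle\xi_i,f_t\rangle_\rho)_+,\qquad \gamma\Lambda_i(t')/\beta=(s(t')+\langle\xi_i,f_{t'}\rangle_\rho)_+ .$$
The definition of $\Gamma$ now gives $\Lambda(t)\le\Lambda(t')$.

By (5) and Lemma 2(3), $\|\Lambda(t)-s(t)e/(\mu m)\|_1\to0$. Since $m\gg\log n$, all column means of $A$ are $\mu+o(1)$. Hence $A^\top\Lambda(t)=s(t)e+o(1)$ uniformly over the entries, and likewise at $t'$. As $s(t)/t<s(t')/t'$, Proposition 1(a) shows that the pass is exact.

*Case $\gamma=\infty$.* Along a further subsequence, $\sqrt n=m^{1-z_0^2+o(1)}$ with $0\le z_0\le1/\sqrt2$. We claim that
$$h(t)=-z_0\|f_t\|_\rho+o(1).$$
The multipliers have a sum of constant order, and each is at most $C\varepsilon$. So at least $n^{1/2-o(1)}$ of them are positive. By (3) and Lemma 2(2), this forces $h(t)\ge-z\|f_t\|_\rho-o(1)$ for every $z\in(z_0,1)$.

For $0<z<z_0$, the number of rows with $W_i(f_t)>z\|f_t\|_\rho$ is much larger than $1/\beta$. Their multipliers have a bounded sum, so $h(t)\le-z\|f_t\|_\rho+o(1)$. If $z_0=0$, the upper bound comes from (4) instead. This proves the claim.

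Let $\hat f,\hat f'$ be the unit vectors along $f_t,f_{t'}$. For small $\delta>0$, the function $\xi=z_0\hat f+\delta(\hat f-\hat f')$ has norm less than one and satisfies
$$\langle\xi,\hat f\rangle_\rho>z_0>\langle\xi,\hat f'\rangle_\rho .$$
By Lemma 2(1) and (3), some row has $\Lambda_i(t)>0=\Lambda_i(t')$. Proposition 1(b) again gives a dominated iterate. ∎

### 4.4 Arbitrary Rewards and Large Menus

We now drop the assumption on the distribution of the rewards and let the schedule depend on $n$.

**Theorem 2 (Worst-Case Rewards).** *Let $m\le n$.*

*(a) Fix $\eta>0$ and let $c\in[\eta,1]^n$. There is a constant $C_\eta$ such that, if $n\ge C_\eta m^3\log n$, then w.h.p. the pass is exact for all schedules simultaneously.*

*(b) Let $c\in[0,1]^n$. W.h.p. the pass is exact for all schedules whose steps are at least $Cm\sqrt{\log n/n}$.*

*(c) There is an $\eta>0$ with the following property. Let $n$ be even, and let half the rewards equal $1$ and half equal $\eta$. Take $T\ge3/\mu$ and $N$ steps of length $T/N$. If*
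$$m^2\log n=o(n)\qquad\text{and}\qquad n=o\big(m^2\min(m,N^2)\log n\big),$$
*then some iterate is dominated w.h.p.*

For $N$ equal steps, parts (a) and (b) give exactness when $n\ge C_\eta m^2\min(m,N^2)\log n$. Part (c) shows that this order is optimal. The obstruction is a tie: when many variables with equal rewards leave the support together, the noise in the multipliers doubles over a short time. The proof is in Appendix B.

### 4.5 Probabilistic Performance Bound: Beyond the Threshold

**Theorem 3 (Vanishing Error).** *For any $m\ge1$ and $c\in[0,1]^n$, with probability at least $1-n^{-3}$, every iterate of every schedule satisfies*
$$\|x_k-u(t_k)\|_n\le C\Big(\frac{\log(mn)}{n}\Big)^{1/4}.$$

The proof is in Appendix B.

The pass is exact up to time $1$, and $\langle c,u(t)\rangle\ge\|c\|_2^2$ afterwards. Suppose that $\|c\|_2\asymp\sqrt n$ and $\log m=o(n)$. Then the nominal reward of $x_k$, and its worst-case reward at every radius $\alpha\le\|c\|_2$, differ from those of $u(t_k)$ by a vanishing fraction of the nominal reward.

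Our results do not cover general ellipsoids or radii of order $o(\|c\|_2)$. The sharp constant in Theorem 1 is proved only for fixed schedules, and failure of exactness only for $m=o(n)$.

## References

* N. Ardeshir, C. Sanford and D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. *NeurIPS*, 2021.
* S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
* A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
* B. Efron, T. Hastie, I. Johnstone and R. Tibshirani. Least angle regression. *Annals of Statistics*, 2004.
* O. El Housni and V. Goyal. Beyond worst-case: a probabilistic analysis of affine policies in dynamic optimization. *NeurIPS*, 2017.
* N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.
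* A. González-Sanz, M. Nutz and A. Riveros Valdevenito. Monotonicity in quadratically regularized linear programs. Preprint, 2024.
* H. Hao and P. Zhang. Approximating multiple robust optimization solutions in one pass via proximal point methods. arXiv:2410.02123, 2024.
* H. Hao and P. Zhang. Robust paths: geometry and computation. Preprint, 2025.
* M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.
* R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## A Proofs of Results in Section 3

**Proof of Proposition 1.** (a) Write $u_k=u(t_k)$, $\Lambda^k=\Lambda(t_k)$ and $\nu^k=(A^\top\Lambda^k-t_kc)_+$. The hypotheses make both $\Lambda^k$ and $\nu^k$ nondecreasing, starting from zero. By (1),
$$u_{k-1}+\tau_kc-u_k=A^\top(\Lambda^k-\Lambda^{k-1})-(\nu^k-\nu^{k-1}).$$
The two differences are nonnegative, and they vanish wherever $\Lambda^k$ and $\nu^k$ do. So the right side lies in the normal cone of $\mathcal X$ at $u_k$. This means that $u_k=\Pi_{\mathcal X}(u_{k-1}+\tau_kc)$.

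(b) The entries have a density. Almost surely, therefore, the restrictions of $c,A_1,\dots,A_m$ to $F$ are linearly independent for every $F$ with $|F|>m$ and $c_F\ne0$. If no row is tight at $u(t)$, then $\Lambda(t)=0$. Otherwise $u(t)$ has at least $n/T>m$ positive entries, and (1) determines $\Lambda(t)$.

Suppose that no iterate is dominated. We show by induction that $x_k=u_k$ and $\Lambda^k\ge\Lambda^{k-1}$. If $\Lambda^{k-1}=0$, then $x_{k-1}=t_{k-1}c$, and both claims are immediate.

Otherwise $\|x_{k-1}\|_n\ge1$. The projection inequalities give
$$\langle t_{k-1}c-x_{k-1},x_k-x_{k-1}\rangle\le0\le\langle c,x_k-x_{k-1}\rangle .$$
Hence $\langle x_{k-1},x_k\rangle_n\ge\|x_{k-1}\|_n^2\ge1$. Also $x_k=(x_{k-1}+\tau_kc-A^\top p)_+$ for some $p\ge0$, so both iterates are at most $Tc$. Their common support $F$ therefore has size at least $n/T^2>m$, and $c_F\neq0$.

Since $x_k$ is not dominated, it has minimum norm in $\{z\in\mathcal X:\langle c,z\rangle\ge\langle c,x_k\rangle\}$. The optimality conditions give $x_k=u(t')$ for some $t'\ge0$, with a multiplier $\Lambda'$. On $F$,
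$$t'c-A^\top\Lambda'=x_k=t_kc-A^\top(\Lambda^{k-1}+p).$$
Linear independence yields $t'=t_k$ and $\Lambda^k=\Lambda'=\Lambda^{k-1}+p$. ∎

**Proof of Lemma 1.** The first bound follows from Hoeffding's inequality and a union bound.

For the second, fix $i$ and $t$. The expression to be bounded is the centered average over $j$ of $\phi_j(\langle A^j,\Lambda\rangle)$, where
$$\phi_j(z)=A_{ij}\big((tc_j-z)_+-tc_j\big).$$
Each $\phi_j$ is 1-Lipschitz and vanishes at zero. Let $\zeta_j$ be independent signs. By symmetrization and contraction, the expected supremum over $\Lambda$ is at most
$$4L\,\mathbb E\Big\|\frac1n\sum_j\zeta_jA^j\Big\|_\infty\le4L\sqrt{2\log(2m)/n}.$$
Changing one column changes the supremum by at most $2L/n$. Apply bounded differences, with a union bound over $i$ and over a grid of mesh $1/n$ in $t$. Moving off the grid adds at most $2/n\le L\varepsilon$. ∎

**Proof of Lemma 2.** The vector $W=(W_1(f),W_1(g))$ is a sum of $n$ independent centered terms. After multiplication by $2\log m$, these terms are uniformly $o(1)$. Taylor expansion gives, for $a\in\mathbb R^2$,
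$$\frac{1}{2\log m}\log\mathbb E\exp\big(2\log m\,\langle a,W\rangle\big)\to\tfrac12\|a_1f+a_2g\|_\rho^2 .$$
The limit is finite and differentiable everywhere. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $W$ satisfies a large deviation principle with speed $\log m$ and good rate function
$$J(w)=\inf\{\|\xi\|_\rho^2:(\langle\xi,f\rangle_\rho,\langle\xi,g\rangle_\rho)=w\}.$$
The rows are independent, so the number of them falling in a given set is binomial. Its mean tends to infinity for an open set that meets $\{J<1\}$, and to zero for a closed set that avoids $\{J\le1\}$. This proves (1). For the half-plane in (2), the mean is $m^{1-z^2+o(1)}$, which proves (2). Part (3) follows from $\mathbb EW_1(f)^2=O(1/\log m)$. ∎

## B Proofs of Results in Section 4

**Proof of Proposition 2.** Work on the event of Lemma 1 with $L=T^2/4$, and assume that $\Lambda\neq0$.

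Put $r_j=tc_j-\langle A^j,\Lambda\rangle$. Exchanging the entries $A_{ij}$ and $A_{lj}$ preserves the law of the column and changes $r_j$ into
$$r_j'=r_j+(\Lambda_i-\Lambda_l)(A_{ij}-A_{lj}).$$
Let $\omega_j=((r_j)_+-(r_j')_+)/(r_j-r_j')\in[0,1]$, with $\omega_j=\mathbf 1\{r_j>0\}$ when $r_j=r'_j$. Averaging over the exchange gives
$$\Psi_i-\Psi_l=-\kappa_{il}(\Lambda_i-\Lambda_l),\qquad \kappa_{il}=\frac1{2n}\sum_j\mathbb E\big[(A_{ij}-A_{lj})^2\omega_j\big]. \tag{6}$$

Some row is tight, so Lemma 1 gives $n^{-1}\sum_j\mathbb E(r_j)_+\ge1/2$. Since $\omega_j\ge(r_j)_+/(T+L)$, the average of $\mathbb E\omega_j$ is at least $p_0=1/(2T+2L)$. The density bound gives $\mathbb P(|A_{ij}-A_{lj}|\le p_0/(4K))\le p_0/2$ for $i\ne l$. Consequently,
$$\kappa_{il}\ge\kappa_0:=p_0^3/(64K^2).$$
The same bound holds with $\mathbf 1\{r_j>0\}$ in place of $\omega_j$.

Let $i$ have the largest multiplier. This row is tight, so for every $l\ne i$,
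$$0\le\langle A_i-A_l,u(t)\rangle_n\le-\kappa_0(\Lambda_i-\Lambda_l)+C\varepsilon .$$
This proves the first bound. The second follows from $\|\Lambda\|_1\le L$.

Finally, $r_j=tc_j-\mu\|\Lambda\|_1-\langle B^j,\Lambda\rangle$, and $\mathbb E|\langle B^j,\Lambda\rangle|\le\|\Lambda\|_2$. Substituting into $\Psi_i=1+O(\varepsilon)$ gives (2). ∎

**Proof of Proposition 3.** We use a leave-one-out argument, in the spirit of El Karoui et al. (2013). Write $s=s(t)$, $q=q(t)$, $\Lambda=\Lambda(t)$ and $u=u(t)$. Let $u^{(i)}$ and $\Lambda^{(i)}$ be the solution and multiplier when row $i$ is deleted, with $\Lambda^{(i)}_i=0$. By a union bound, Lemma 1 and Proposition 2 hold w.h.p. for the full problem and for all $m$ reduced problems. All error terms below are uniform in $i$.

*Step 1: the first-order limit.* Here $1/m=O(\varepsilon)$, so $\|\Lambda\|_\infty=O(\varepsilon)$ and $\|\Lambda\|_2\to0$. Since $t>t_\circ$, the point $tc$ is infeasible and $\Lambda\ne0$. Equation (2) then gives $\mu\|\Lambda\|_1\to s$. By F1, $\|B^\top\Lambda\|_n\to0$. The same reasoning applies to the reduced problems, so
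$$\|A^\top\Lambda-se\|_n\to0,\qquad\|A^\top\Lambda^{(i)}-se\|_n\to0. \tag{7}$$
Let $y=(tc-se)_+=qf_t(c)$. Then $\|u^{(i)}-y\|_n\to0$. The vector $u^{(i)}$ is independent of $B_i$, so Hoeffding's inequality and a union bound give
$$\langle B_i,u^{(i)}-y\rangle_n=o(\varepsilon). \tag{8}$$

*Step 2: the effect of one row.* Put $\Delta=\Lambda-\Lambda^{(i)}$ and $v=A^\top\Delta$. By (1), $u^{(i)}-u=\Omega v$ for a diagonal matrix $\Omega$ with entries in $[0,1]$. Let $F=\{j:tc_j>s\}$. By (7) and the absence of atoms, we can take $\Omega_{jj}=\mathbf 1\{j\in F\}$ outside a set of at most $\delta_nn$ indices, where $\delta_n\to0$ is deterministic.

Let $\tilde B$ be $B$ with the extra row $\sigma e^\top$. By F1 and $\mathbb E\|B_Fe/n\|_2^2\le m/n$, we have $\tilde B_F\tilde B_F^\top/n=\sigma^2qI+o(1)$ in operator norm. There are only $\exp(o(n))$ sets $S$ of size at most $\delta_nn$, so F1 also gives $\|\tilde B_S\|^2=o(n)$ for all of them at once. Therefore
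$$\tilde B\Omega\tilde B^\top/n=\sigma^2qI+o(1)\quad\text{in operator norm}. \tag{9}$$

For $l\ne i$, complementary slackness in the two problems gives $\Delta_l\langle A_l,u^{(i)}-u\rangle_n\le0$. Summing over the rows,
$$\langle v,\Omega v\rangle_n\le\Lambda_i\langle A_i,\Omega v\rangle_n\le\Lambda_i\langle v,\Omega v\rangle_n^{1/2}.$$
Now $v=\tilde B^\top w$ with $w=(\Delta,\mu\langle e,\Delta\rangle/\sigma)$. By (9), $\|w\|_2=O(\Lambda_i)=O(\varepsilon)$. Applying row $i$ of (9) to $w$ gives
$$\langle B_i,u^{(i)}-u\rangle_n=\sigma^2q\Lambda_i+o(\varepsilon). \tag{10}$$

*Step 3: complementary slackness.* Set $h(t)=(\mu\langle e,u\rangle_n-1)/(\sigma^2q\beta)$. Since $\beta\asymp\varepsilon$, equations (8) and (10) yield
$$\frac{\langle A_i,u\rangle_n-1}{\sigma^2q\beta}=h(t)+W_i(f_t)+o(1)-\frac{\Lambda_i}{\beta}.$$
The left side is nonpositive, and it is zero when $\Lambda_i>0$. This is (3). ∎

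**Proof of Corollary 1.** Here $t_\circ=2/\mu$, $t=2/(\mu q^2)$ and $s=t(1-q)$. Thus $q$ decreases from $1$ as $t$ increases from $t_\circ$. For $\xi\in L^2[0,1]$, put
$$\phi=s(t)+\langle\xi,f_t\rangle_\rho,\qquad \xi_q(v)=\xi(1-q+qv),\qquad M_k=\int_0^1v^k\xi_q(v)\,dv .$$
Then $\phi$ is continuously differentiable in $q$, with
$$\frac\mu2\phi=\frac{1-q}{q^2}+\frac1{q^3}\int_{1-q}^1\xi(v)(v-1+q)\,dv=\frac{1-q+qM_1}{q^2},$$
$$-\frac\mu2\frac{d\phi}{dq}=\frac{2-q+q(3M_1-M_0)}{q^3}.$$

If $\phi(t)>\phi(t')_+$, then at some intermediate time $\phi>0$ and $d\phi/dt<0$. At that time,
$$qM_1>q-1,\qquad q(M_0-3M_1)>2-q .$$
Adding $3/2$ times the first inequality to the second gives
$$q\int_0^1\xi_q(v)(1-3v/2)\,dv>(1+q)/2 .$$
The function $1-3v/2$ has norm $1/2$. By Cauchy–Schwarz,
$$\|\xi\|_\rho\ge\sqrt q\,\|\xi_q\|_\rho>(1+q)/\sqrt q\ge2 .$$
So $\Gamma\ge2$ for every schedule.

Conversely, take $\xi(v)=(1+a)(4-6v)+a$ with $a>0$. Its norm is at most $2+3a$. At $q=1$, we have $M_1=a/2$ and $M_0-3M_1=1+a/2$. Thus $\phi$ is positive and strictly decreasing on an interval just after $t_\circ$. A sufficiently fine schedule has two consecutive times in this interval, and then $\Gamma\le2+3a$. Take $a<\delta/3$ and apply Theorem 1. ∎

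**Proof of Theorem 2.** Put $\pi(t)=\Lambda(t)/t$, so that $u(t)/t=(c-A^\top\pi(t))_+$.

*(b)* Suppose that $t<t'$ and $\pi_i(t')<\pi_i(t)$ for some $i$. Then row $i$ is tight at time $t$, and $t\ge1$. Proposition 2 gives $\pi(t')\le\pi(t)+C\varepsilon e$, so $u(t')/t'\ge u(t)/t-Cm\varepsilon e$. Taking the inner product with $A_i$ gives $1/t'\ge1/t-Cm\varepsilon$. Hence $t'-t\le CT^2m\varepsilon$.

If all steps are longer than this, then $\pi(t_k)$ is nondecreasing, and Proposition 1(a) applies.

*(a)* We show that $\pi$ is nondecreasing on $(0,T]$. For $m=1$ this is immediate, since $\pi(t)$ is the least $z\ge0$ with $\langle A_1,(c-zA_1)_+\rangle_n\le1/t$. Let $m\ge2$.

The map $\Lambda$ is single-valued and bounded, and its graph is closed, so it is continuous. The times at which $\Lambda$ and $u$ have given supports $I$ and $F$ form an interval, since these conditions are linear in $(t,\Lambda)$. On such an interval with $I\neq\emptyset$, the tight rows give
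$$G_{II}\,\pi_I(t)=\frac1nA_{IF}c_F-\frac et,\qquad G=\frac1n\sum_jA^j(A^j)^\top\mathbf 1\{r_j>0\}.$$
It therefore suffices to prove that $G_{II}^{-1}e\ge0$. This is an analogue of the positive cone condition of Efron et al. (2004).

As $(t,\Lambda)$ varies, Sauer's lemma allows at most $(n+1)^{m+1}$ patterns of the indicators. Symmetrization, the maximal inequality and bounded differences show that, w.h.p. and uniformly in $(t,\Lambda)$, every entry of $G$ is within $C\sqrt m\,\varepsilon$ of the corresponding entry of $\bar G=\mathbb EG$.

Next we show that $\bar G$ is nearly invariant under permutations. If $\|\Lambda\|_1<\eta$, then all $r_j$ are positive, and the invariance is exact. Otherwise $\|\Lambda\|_2\ge\eta/\sqrt m$, and F2 bounds the density of $r_j$ by $C_\eta\sqrt m$. By Proposition 2, exchanging two entries of a column moves $r_j$ by at most $C\varepsilon$. It therefore changes the indicator with probability at most $C_\eta\sqrt m\,\varepsilon$.

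Two exchanges carry any pair of distinct indices to any other. Hence
$$G=a\,\mathrm{Id}+b\,ee^\top+E,\qquad \max_{i,l}|E_{il}|\le C_\eta\sqrt m\,\varepsilon,$$
where $b=\bar G_{12}\ge0$ and $a=(\bar G_{11}+\bar G_{22})/2-\bar G_{12}$. The proof of Proposition 2 gives $a\ge\kappa_0$.

Let $M=(a\,\mathrm{Id}+b\,ee^\top)_{II}$. Then $\|M^{-1}\|_{\infty\to\infty}\le2/a$, and $w_0=M^{-1}e$ is a positive multiple of $e$. The hypothesis makes $m^{3/2}\varepsilon$ small enough that $\|M^{-1}E_{II}\|_{\infty\to\infty}\le1/3$. The Neumann series gives
$$\|G_{II}^{-1}e-w_0\|_\infty\le\|w_0\|_\infty/2 .$$
Thus $G_{II}^{-1}e>0$.

*(c)* The hypotheses give $m\varepsilon\to0$ and $m\ge n^{1/4}$. They also allow us to choose $\delta$ with
$$\max(1/N,m^{-1/2})\ll\delta\ll m\varepsilon .$$
Fix $\eta\le1/4$ so small that $L=4\eta/\mu^2$ satisfies $6C_0L\le\sigma/3$. Put $t^*=2/(\mu(1-\eta))\in[2,T)$, and choose times $t^\pm=t^*\pm\delta+O(1/N)$ in the schedule.

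Let $\theta=\mu\|\pi\|_1$. The points $t^\pm c$ are infeasible, so (2) gives, at both times,
$$\tfrac\mu2\big[(1-\theta)_++(\eta-\theta)_+\big]=1/t+O(m^{-1/2}).$$
Hence $\theta(t^\pm)=\eta\pm\Theta(\delta)$. This has three consequences.

* The vector $D=\Lambda(t^+)-\Lambda(t^-)$ has average $O(\delta/m)=o(\varepsilon)$.
* At both times, $\|\Lambda\|_1$ is at most $L$ and is bounded away from zero. Since $m\varepsilon\to0$, Proposition 2 shows that every row is tight.
* The standard deviation of $\langle B^j,\pi\rangle$ is $O(m^{-1/2})=o(\delta)$. With probability $1-o(1)$, therefore, $\omega_j=1$ at time $t^-$ and $\omega_j=\mathbf 1\{c_j=1\}$ at time $t^+$. So $\kappa_{il}=\sigma^2+o(1)$ at $t^-$, and $\kappa_{il}=\sigma^2/2+o(1)$ at $t^+$.

Apply Lemma 1 with this $L$, together with (6). At both times,
$$\big|\kappa_{il}(\Lambda_l-\Lambda_i)-t\langle B_l-B_i,c\rangle_n\big|\le2C_0L\varepsilon .$$
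Dividing by $\kappa_{il}$ and subtracting gives
$$\sigma^2(D_l-D_i)\ge t^*\langle B_l-B_i,c\rangle_n-6C_0L\varepsilon-o(\varepsilon).$$

Let $i$ minimize $\langle B_i,c\rangle_n$. We have $\|c\|_n^2\ge1/2$ and $\log m\ge\frac15\log(mn)$. Parts (1) and (3) of Lemma 2 then give $\langle B_l-B_i,c\rangle_n\ge\sigma\varepsilon/3$ for all but $o(m)$ rows $l$. For these rows, $D_l-D_i\ge\varepsilon/(4\sigma)$. The average of $D$ is $o(\varepsilon)$, so $D_i<0$. Proposition 1(b) gives a dominated iterate. ∎

**Proof of Theorem 3.** Let $\bar a$ be the average of the rows. Then
$$\mathcal X\subset\bar{\mathcal X}:=\{x\ge0:\langle\bar a,x\rangle_n\le1\}.$$
Put $y(t)=\Pi_{\bar{\mathcal X}}(tc)=(tc-\ell(t)\bar a)_+$, where $\ell(t)\le T^2/4$. As in the case $m=1$ above, $\ell(t)/t$ is nondecreasing. So every pass on $\bar{\mathcal X}$ is exact.

By exchangeability, $\Psi_i(t,\ell e/m)$ does not depend on $i$. Lemma 1 therefore gives, for all $i$ and $t\le T$,
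$$\langle A_i,y(t)\rangle_n\le\langle\bar a,y(t)\rangle_n+C\varepsilon\le1+C\varepsilon .$$

Write $y_k=y(t_k)$ and $d_k=x_k-y_k$. Define
$$g_k=x_{k-1}+\tau_kc-x_k,\qquad \bar g_k=y_{k-1}+\tau_kc-y_k .$$
The vector $\bar g_k$ is normal to $\bar{\mathcal X}$ at $y_k$, so $\langle\bar g_k,d_k\rangle_n\le0$. The vector $g_k$ equals $A^\top p_k-\nu_k$, where $p_k,\nu_k\ge0$ satisfy complementary slackness at $x_k$. So $-\langle g_k,d_k\rangle_n\le C\varepsilon\|p_k\|_1$. Since $d_k-d_{k-1}=\bar g_k-g_k$,
$$\tfrac12\|d_k\|_n^2-\tfrac12\|d_{k-1}\|_n^2\le\langle d_k-d_{k-1},d_k\rangle_n\le C\varepsilon\|p_k\|_1 .$$
Moreover,
$$\|p_k\|_1=\langle g_k,x_k\rangle_n\le\tau_kT+\tfrac12\big(\|x_{k-1}\|_n^2-\|x_k\|_n^2\big),$$
so $\sum_k\|p_k\|_1\le T^2$. It follows that $\|x_k-y(t_k)\|_n^2\le C\varepsilon$ for every schedule.

The one-step schedule gives $\|u(t)-y(t)\|_n^2\le C\varepsilon$ for all $t\le T$. The triangle inequality completes the proof. ∎
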